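# Generalization under Non-convex Constraints: A Characterization, with Dimension-free Bounds for Sparse and Low-rank M-estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex Lipschitz loss can be learned over any convex subset of the Euclidean unit ball from $\mathcal O(1/\epsilon^2)$ samples, whatever the dimension. Under a non-convex constraint such as sparsity, the known distribution-free bounds grow with the size of the constraint set. It has not been understood which constraints actually make learning harder.

We answer this question for every compact constraint set. The answer is given by one scale-sensitive parameter, which measures how far the mean of a sub-Gaussian vector supported on the set can lie from the set. There are three main conclusions: 1) this parameter determines the sample complexity of proper learning up to a polynomial in $1/\epsilon$, and it also characterizes online learnability and dimension-free first-order optimization; 2) learning with $k$-sparse vectors has sample complexity $\Theta(k/\epsilon^2)$ however large the dimension $p$ is, while $\ell_0$-constrained empirical risk minimization needs $\Omega(k\log(p/k))$ samples; and 3) learning with large matrices of rank $r$ has sample complexity $\tilde\Theta(r^2/\epsilon^3)$, again independent of their size. The main tool is a randomized substitute for the non-expansive projection onto a convex set.

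## 1 Introduction

We study the constrained stochastic risk minimization problem
$$
\min_{w\in\mathcal W}F(w):=\mathbb E_{\xi\sim D}[\ell(w;\xi)].
$$
Here $\mathcal W$ is a non-empty compact subset of the Euclidean unit ball $B\subset\mathbb R^p$, each $\ell(\cdot;\xi)$ is convex and $1$-Lipschitz on $\mathbb R^p$, and $D$ is unknown. A *proper learner* sees the losses of an i.i.d. sample $S=\{\xi_i\}_{i=1}^n$ and returns a possibly random point of $\mathcal W$. The *excess risk* of $w$ is $\mathcal E(w):=F(w)-\min_{\mathcal W}F$. The *sample complexity* $n_{\mathcal W}(\epsilon)$ is the least $n$ for which some proper learner has excess risk at most $\epsilon$ with probability at least $3/4$, for every such loss and every $D$.

The leading non-convex examples are
$$
\mathcal S_k:=\{w\in B:\|w\|_0\le k\},\qquad
\mathcal R_r:=\{w\in\mathbb R^{m\times m'}:\|w\|_F\le1,\ \operatorname{rank}(w)\le r\},\quad m\le m'.
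$$
Yuan and Li [19] analyzed $\ell_0$-ERM, which minimizes the empirical risk $F_S$ over $k$-sparse vectors. In their *black-box* regime, where no sparse generative model is assumed, they obtained the rate $\tilde{\mathcal O}(\sqrt{k\log(p)/n})$ by a union bound over supports. They removed the factor $k\log p$ only under strong-signal conditions that fix the support.

Counting supports measures the size of the constraint set. But size cannot be the real obstacle, since the whole ball is learnable from $\mathcal O(1/\epsilon^2)$ samples [18]. We therefore ask: *which property of a constraint set determines the number of samples needed to learn over it?*

| Result | Constraint set | Measurement | Lower bound | Upper bound |
|---|---|---|---|---|
| Theorem 1 | any $\mathcal W$ | samples | $d_{\mathcal W}(3\epsilon)/\log(1/\epsilon)$ | $(1+d_{\mathcal W}(c\epsilon))/\epsilon^3$ |
| Theorem 2 | any $\mathcal W$ | log of queries | $d_{\mathcal W}(3\epsilon)$ | $(1+d_{\mathcal W}(c\epsilon))/\epsilon^2$ |
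| Theorem 3 | $\mathcal S_k$, $p\ge64k$ | samples | $k/\epsilon^2$ | $k/\epsilon^2$ |
| Theorem 4 | $\mathcal R_r$, $m\ge r/\epsilon^2$ | samples | $r^2/\epsilon^3$ | $r^2\log(1/\epsilon)/\epsilon^3$ |

*Table 1: The main results, up to universal constants. The parameter $d_{\mathcal W}$ is given in Definition 1.*

**Our results:** Table 1 lists the bounds, which fall into three groups.

- *A characterization.* We introduce the non-convexity dimension $d_{\mathcal W}$ and bound $n_{\mathcal W}$ above and below by linear functions of it. Neither power of $\epsilon$ in these bounds can be improved. The same parameter controls regret and first-order query complexity.
- *Sparse M-estimation.* The factor $\log p$ is unnecessary. Removing it needs no signal strength, strong convexity, smoothness or relaxation of the sparsity level. It does require an estimator other than $\ell_0$-ERM.
- *Low-rank M-estimation.* We determine the sample complexity up to factors of $\log(1/\epsilon)$ whenever $m\ge64r$. It grows like $\sqrt m$ and saturates at $r^2/\epsilon^3$. So the dimension-free rate under a rank constraint is $n^{-1/3}$, against $n^{-1/2}$ under sparsity.

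**Paper organization:** Section 2 discusses earlier work. Section 3 treats general constraints, Section 4 treats sparsity and rank, and Section 5 concludes. Full proofs are in the appendices. The letters $c,C$ denote positive universal constants whose values may change between occurrences.

## 2 Related Work

**Generalization under sparsity and other non-convex constraints.** The analysis of [19] was developed further for iterative hard thresholding in [20]. Its bounds again contain $k\log p$ unless the support is assumed stable. Under restricted strong convexity, efficient algorithms compete with $k$-sparse vectors by returning more than $k$ coordinates [2, 15]. Our learners satisfy the constraint exactly.

The closest work on minimax sample complexity is by Cheng, Zheng, Molinaro and Basu [10]. They obtain tight, dimension-dependent bounds for boxes, balls and their integer points, under several classes of losses. To our knowledge, no characterization for general constraint sets was known.

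**Stochastic convex optimization.** ERM can fail even over the ball [7, 12, 18]. The random hinge functions in Appendix C are taken from Feldman [12]. Carmon, Livni and Yehudayoff [8] analyze ERM by splitting the loss into an affine part and a non-negative Bregman remainder at the population minimizer. We use their splitting. Since a non-convex set has no single suitable base point, we chain over random base points, in the spirit of [1].

**Proper learning and measures of non-convexity.** In binary classification, Helly-type numbers govern the cost of proper learning [6, 14]. Our parameter plays an analogous role for convex losses. Classical measures of non-convexity, including one based on variances of random vectors in the set, are surveyed in [13]. The concavity coefficients of [3, 15] measure the defect of deterministic projections.

The inequality satisfied by our randomized projection resembles Vovk's mixability condition, and our regret bound uses exponential weights; see [9] for both. The guessing argument for sparse vectors adapts the expert construction of [4].

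## 3 Generalization Bounds for General Constraints

### 3.1 Preliminaries

For $\sigma>0$, a random vector $X$ is *$\sigma^2$-sub-Gaussian* if $\mathbb E\exp\langle\theta,X-\mathbb EX\rangle\le\exp(\sigma^2\|\theta\|^2/2)$ for all $\theta$.

**Definition 1 (Non-convexity dimension).** For $h>0$, let
$$
d_{\mathcal W}(h):=\sup\left\{\frac{\operatorname{dist}(\mathbb EX,\mathcal W)^2}{\sigma^2}\ :\ X\in\mathcal W\text{ a.s.},\ X\text{ is }\sigma^2\text{-sub-Gaussian},\ \operatorname{dist}(\mathbb EX,\mathcal W)\ge h\right\},
$$
with $\sup\emptyset=0$.

The function $d_{\mathcal W}$ is non-increasing, and it vanishes when $\mathcal W$ is convex. It is large when $\mathcal W$ surrounds a hole from many nearly orthogonal directions. We write $\mathcal W_h:=\{z\in B:\operatorname{dist}(z,\mathcal W)\le h\}$.

### 3.2 Main results

**Challenge.** The dimension-free analysis of projected stochastic gradient descent uses the fact that projecting onto a convex set does not increase the distance to any point of the set. This fails for non-convex sets. Covering $\mathcal W$ by convex pieces restores it, but the number of pieces brings the dimension back.

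**Our ideas.** We let the projection be random and require non-expansiveness only for an exponential moment. A minimax argument shows that the only obstruction is a sub-Gaussian vector in $\mathcal W$ whose mean is far from $\mathcal W$.

**Lemma 1 (Randomized projection).** *Let $h,\lambda>0$ satisfy $2\lambda h^2\ge d_{\mathcal W}(h)$. For every $y\in\mathbb R^p$ there is a probability measure $Q_y$ on $\mathcal W_h$, depending measurably on $y$, such that*
$$
\mathbb E_{z\sim Q_y}\,e^{-\lambda\|z-w\|^2}\ \ge\ e^{-\lambda\|y-w\|^2}\qquad\text{for all }w\in\mathcal W.
$$

The lemma is proved in Appendix B.1. It leads to our main theorem.

**Theorem 1.** *For every non-empty compact $\mathcal W\subseteq B$ and every $\epsilon\in(0,1/2]$,*
$$
\frac{d_{\mathcal W}(3\epsilon)}{32\log(32/\epsilon^2)}-1\ \le\ n_{\mathcal W}(\epsilon)\ \le\ C\,\frac{1+d_{\mathcal W}(c\epsilon)}{\epsilon^3}.
$$

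*Proof sketch.* Stochastic gradient descent with $Q_y$ as its projection reaches a near-optimal point with probability $\exp(-\mathcal O((1+d_{\mathcal W})/\epsilon^2))$. Repeating it on the same data gives a finite list that contains a good point. We minimize the empirical risk over this list on fresh data. A union bound would require order $\epsilon^{-4}$ samples, and chaining in Bregman divergence reduces this to $\epsilon^{-3}$. For the lower bound, we hide the minimizer among exponentially many independent copies of $X$. See Appendices B.2–B.4.

The same parameter governs two other models. In *online learning*, the learner picks a random $w_t\in\mathcal W$ and then sees the next member $\ell_t$ of a fixed sequence of convex $1$-Lipschitz losses. Its regret is $\mathbb E\sum_{t\le T}\ell_t(w_t)-\min_{w\in\mathcal W}\sum_{t\le T}\ell_t(w)$.

In *first-order optimization*, a query at a point of $\mathbb R^p$ returns the value and a subgradient of a convex $1$-Lipschitz $F$. Let $q_{\mathcal W}(\epsilon)$ be the number of queries needed to find an $\epsilon$-optimal point of $\mathcal W$ with probability at least $3/4$.

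**Theorem 2.** *Let $\mathcal W$ and $\epsilon$ be as in Theorem 1.*

*(a) For all $T\ge1$ and $h\in(0,1]$, some online learner has regret at most $hT+h^{-1}\sqrt{2(1+d_{\mathcal W}(h))T}$.*

*(b) $\ \frac34\exp\big(d_{\mathcal W}(3\epsilon)/8\big)-1\le q_{\mathcal W}(\epsilon)\le\exp\big(C(1+d_{\mathcal W}(c\epsilon))/\epsilon^2\big)$.*

The proof is in Appendix B.5.

**Corollary 1.** *For any family of constraint sets, in arbitrary dimensions, the following are equivalent.*

1. *For each $h>0$, $d_{\mathcal W}(h)$ is bounded over the family.*
2. *For each $\epsilon>0$, $n_{\mathcal W}(\epsilon)$ is bounded over the family.*
3. *Regret $o(T)$ is attainable uniformly over the family.*
4. *For each $\epsilon>0$, $q_{\mathcal W}(\epsilon)$ is bounded over the family.*

*Proof.* The theorems give $1\Leftrightarrow2$, $1\Leftrightarrow4$ and $1\Rightarrow3$. For $3\Rightarrow2$, run the online learner on the sample, return a uniformly random iterate, and apply Markov's inequality to its excess risk. ∎

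### 3.3 Examples

The following bounds are proved in Appendix B.6.

**Proposition 1.** *For $h\in(0,1]$:*

*(a) $d_{\mathcal W}(h)\le p$ always, and $d_{\mathcal W}(h)\le2\log N$ if $\mathcal W$ is a union of $N$ compact convex sets;*

*(b) $d_{\mathcal S_k}(h)\le6k$;*

*(c) $d_{\mathcal R_r}(h)\le Cr^2\log(e/h)$.*

**Remark 1 (Both sides of Theorem 1 are attained up to logarithms).** Let $\mathcal W$ be the sphere of radius $3\epsilon\le1$. Its uniform distribution is $(9\epsilon^2/p)$-sub-Gaussian, so $d_{\mathcal W}(3\epsilon)=p$. ERM over an $\epsilon/2$-net gives $n_{\mathcal W}(\epsilon)\le Cp$ by Hoeffding's inequality. At the other end, large rank-one matrices have $d_{\mathcal W}(c\epsilon)\le C\log(1/\epsilon)$, while $n_{\mathcal W}(\epsilon)\ge c/\epsilon^3$ by Theorem 4 below.

## 4 Generalization Bounds for Sparse and Low-rank M-estimation

### 4.1 Sparsity constraint

**Theorem 3.** *(a) For all $p\ge k\ge1$ and $\epsilon\in(0,1/2]$, we have $n_{\mathcal S_k}(\epsilon)\le Ck/\epsilon^2$.*

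*(b) If $p\ge64k$ and $\epsilon\le1/520$, then $n_{\mathcal S_k}(\epsilon)\ge ck/\epsilon^2$.*

*(c) If $p\ge64k$ and $1\le n\le\frac k2\log_2\frac p{4k}-1$, there is a problem on which, with probability at least $3/4$, every minimizer of $F_S$ over $\mathcal S_k$ has excess risk at least $1/16$.*

*Proof sketch.* During $h^{-2}$ gradient steps, at most $k/h^4$ coordinates accumulate enough gradient to matter. Guessing which of them belong to the target costs $\mathcal O(k\log(1/h))$ bits, and chaining removes the logarithm. See Appendices C.1 and C.3.

**Remark 2.** Part (c) shows that the dependence on $p$ in [19] is real for $\ell_0$-ERM with convex Lipschitz losses. Part (a) shows that it is not inherent in the learning problem. Our learner uses $(1/\epsilon)^{\mathcal O(k)}$ evaluations of losses and subgradients, independently of $p$. There is no conflict with the familiar $k\log p$ lower bounds for sparse regression, where gradients are controlled coordinate-wise and not in Euclidean norm.

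### 4.2 Rank constraint

**Theorem 4.** *Let $64r\le m\le m'$ and $0<\epsilon\le1/520$. Put $\tau:=r^2\min\{\sqrt{m/r},\,1/\epsilon\}$. Then*
$$
\frac{c\,\tau}{\epsilon^2}\ \le\ n_{\mathcal R_r}(\epsilon)\ \le\ \frac{C\,(\tau+\log(1/\epsilon))\log(1/\epsilon)}{\epsilon^2}.
$$

The proof is in Appendices C.2 and C.3.

**Remark 3.** Counting parameters gives the bound $\mathcal O(r(m+m')/\epsilon^2)$. Theorem 4 shows that $m'$ is irrelevant, and that $m$ enters only through its square root until it reaches $r/\epsilon^2$.

## 5 Conclusions

For convex Lipschitz losses, the statistical cost of a constraint is governed by the holes in the constraint set, as measured by $d_{\mathcal W}$. In particular, sparsity and rank constraints carry a cost that stays bounded as the ambient dimension grows.

Our learners take exponential time in general, and Theorem 2(b) shows that exponential dependence on $d_{\mathcal W}$ is unavoidable with first-order access. We leave open whether the logarithms in Theorems 1 and 4 can be removed, and whether a finer parameter gives the exact power of $\epsilon$ for each individual set.

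## Appendix A Some Auxiliary Lemmas

These four results are standard. We write $P$ for expectation over $\xi$ and $P_n$ for the average over $n$ i.i.d. samples.

**Lemma 2 (Data processing).** *For probability measures $\nu',\nu$ and an event $A$, we have $\nu'(A)\log(1/\nu(A))\le\mathrm{KL}(\nu'\|\nu)+\log2$.*

**Lemma 3 (Lazy projected gradient [17, Section 2]).** *Let $\mathcal C\subseteq B$ be closed and convex, let $T=h^{-2}$ be an integer, and let $\|g_t\|\le1$ for $t\le T$. Put $z_t=\operatorname{proj}_{\mathcal C}(-h\sum_{s<t}g_s)$. Then $\frac1T\sum_{t\le T}\langle g_t,z_t-w\rangle\le3h/2$ for all $w\in\mathcal C$.*

In the next two lemmas, $\mathcal F$ is a finite class of functions with $|f|\le4$ and $Pf^2\le v$, where $0<v\le16$, and $Z:=\max_{f\in\mathcal F}|(P_n-P)f|$.

**Lemma 4 (Talagrand's inequality [5], in moment form).** *For $s\ge1$, we have $(\mathbb EZ^s)^{1/s}\le C(\mathbb EZ+\sqrt{sv/n}+s/n)$.*

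**Lemma 5 ([11, Corollary 5.1]).** *Let $A\ge4e$ and $V\ge1$. Suppose the $L_2(\nu)$ covering number of $\mathcal F$ at radius $u$ is at most $(A/u)^V$, for all $u\in(0,4]$ and all probability measures $\nu$. Then, with $L=\log(A/\sqrt v)$, we have $\mathbb EZ\le C(\sqrt{VvL/n}+VL/n)$.*

## Appendix B Proofs of the Main Results for General Constraints

We may assume $\ell(0;\xi)=0$ when proving upper bounds. Fix a measurable subgradient $g(z;\xi)\in\partial\ell(z;\xi)$. Then $\|g\|\le1$, and $\bar g(z):=Pg(z;\cdot)$ is a subgradient of $F$ at $z$. For $w,z\in B$ define
$$
a(w,z;\xi):=\ell(z;\xi)+\langle g(z;\xi),w-z\rangle,\qquad b(w,z;\xi):=\ell(w;\xi)-a(w,z;\xi)\in[0,4],
$$
and let $\beta(w,z):=Pb(w,z;\cdot)=F(w)-F(z)+\langle\bar g(z),z-w\rangle$.

### B.1 Proof of Lemma 1

Fix $y$ and let $\phi(z,w)=\exp(\lambda\|y-w\|^2-\lambda\|z-w\|^2)$. This function is continuous on the compact set $\mathcal W_h\times\mathcal W$. By the minimax theorem, it suffices to show the following: for every probability measure $\nu$ on $\mathcal W$, the function $\Phi(z):=\int\phi(z,w)\,\nu(dw)$ is at least $1$ somewhere on $\mathcal W_h$.

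On $\mathbb R^p$, the function $\Phi$ is continuous, vanishes at infinity, and has $\Phi(y)=1$. So it has a global maximizer $\bar x$, with $\Phi(\bar x)\ge1$. Let $X$ have law $\phi(\bar x,w)\nu(dw)/\Phi(\bar x)$. For every $u\in\mathbb R^p$,
$$
1\ge\frac{\Phi(\bar x+u)}{\Phi(\bar x)}=\mathbb E\exp\big(2\lambda\langle u,X-\bar x\rangle-\lambda\|u\|^2\big).
$$
With $\theta=2\lambda u$, this reads $\mathbb E\exp\langle\theta,X-\bar x\rangle\le\exp(\|\theta\|^2/(4\lambda))$. Expanding at $\theta=0$ gives $\mathbb EX=\bar x$. Hence $\bar x\in B$, and $X$ is $(2\lambda)^{-1}$-sub-Gaussian.

If $\operatorname{dist}(\bar x,\mathcal W)>h$, then $d_{\mathcal W}(h)>2\lambda h^2$, contrary to the hypothesis. So $\bar x\in\mathcal W_h$, as required.

The set of admissible measures $Q_y$ is non-empty and weakly compact, and it has a closed graph in $y$. It therefore admits a measurable selection. ∎

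### B.2 From proposal rules to learners

All our sample complexity upper bounds use the following notion.

**Definition 2.** Let $h=2^{-i}$ with $i\ge1$. An *$(h,H)$-proposal rule* maps a sample $S'$ of size $h^{-2}$ to a probability measure $\mu_{S'}$ on $\mathcal W_h$, with the following property. For every problem and every $w\in\mathcal W$ with $\mathcal E(w)\le h$, there are *guided* probability measures $\tilde\mu_{S'}$, which may depend on $w$, such that
$$
\mathbb E_{S'}\mathrm{KL}(\tilde\mu_{S'}\|\mu_{S'})\le H,\qquad \mathbb E_{S'}\mathbb E_{z\sim\tilde\mu_{S'}}\langle\bar g(z),z-w\rangle\le3h.
$$

For such $w$ and any $z\in\mathcal W_h$, convexity and the Lipschitz property give
$$
\langle\bar g(z),z-w\rangle\ge F(z)-F(w)\ge-2h.\tag{1}
$$

**Lemma 6.** *Given an $(h,H)$-proposal rule and $w\in\mathcal W$ with $\mathcal E(w)\le h$, with probability at least $1/2$ over $S'$,*
$$
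\mu_{S'}\{z:\ F(z)\le F(w)+38h,\ \ \beta(w,z)\le40h\}\ge e^{-8H}/4.
$$

*Proof.* By (1), $Y:=\langle\bar g(z),z-w\rangle+2h$ is non-negative, and its guided mean is at most $5h$. By Markov's inequality, with probability at least $1/2$ over $S'$ we have both $\mathbb E_{\tilde\mu_{S'}}Y\le20h$ and $\mathrm{KL}(\tilde\mu_{S'}\|\mu_{S'})\le4H$.

In that case $\tilde\mu_{S'}(Y\le40h)\ge1/2$, so Lemma 2 gives $\mu_{S'}(Y\le40h)\ge e^{-8H}/4$. By (1), the event $Y\le40h$ implies both stated inequalities. ∎

Next define
$$
\psi_n(h):=\sup\ \mathbb E\max_{w\in\mathcal L}|(P_n-P)f_w|.
$$
The supremum is over all distributions, all finite $\mathcal L\subseteq\mathcal W$, and all affine families $f_w(\xi)=f_0(\xi)+\langle\zeta(\xi),w\rangle$ such that $\|\zeta\|\le2$, $|f_w|\le4$ for $w\in B$, and $Pf_w^2\le480h$ for $w\in\mathcal L$. Bounding the two terms of $f_w$ separately gives
$$
\psi_n(h)\le6/\sqrt n.\tag{2}
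$$

**Proposition 2.** *Let $h_i=2^{-i}$. Suppose $(h_i,H_i)$-proposal rules exist for $i=1,\dots,J$, with $1\le H_1\le\dots\le H_J$. Then there is a proper learner using $4h_J^{-2}+n$ samples whose excess risk is, with probability at least $3/4$, at most*
$$
C\left[h_J+\sum_{i=1}^J\left(\psi_n(h_i)+\sqrt{\frac{h_iH_i}n}+\frac{H_i}n\right)\right].
$$

*Proof.* **Step 1: the learner.** Draw four independent samples $S'$ of size $h_J^{-2}$. For each, draw $\lceil16e^{8H_J}\rceil$ independent points from the level-$J$ measure $\mu_{S'}$. Replace every point by a nearest point of $\mathcal W$, and call the resulting list $\mathcal L$. Output a minimizer $\hat w$ over $\mathcal L$ of the empirical risk on $n$ fresh samples.

Apply Lemma 6 to a minimizer of $F$ over $\mathcal W$. With probability at least $1-2^{-4}-e^{-4}\ge7/8$, the list contains a point $w_0$ with $\mathcal E(w_0)\le39h_J$. Condition on such a list. It suffices to bound $\mathbb E\,\mathcal E(\hat w)$ by the stated quantity, because Markov's inequality then adds failure probability $1/8$ at the cost of a factor $8$.

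**Step 2: random base points.** For $i\ge1$, let $\pi_i=\mathbb E_{S'}\mu_{S'}$ be the average of the level-$i$ measures. Let $\pi_0$ be the point mass at $0$. These measures are used only in the analysis.

For $w\in\mathcal L$, let $j(w)$ be the largest $j\in\{1,\dots,J\}$ with $\mathcal E(w)\le h_j$, or $0$ if there is none. Then
$$
h_{j(w)}\le2\mathcal E(w)+h_J.\tag{3}
$$
Put $A_i(w)=\{z:\beta(w,z)\le40h_i\}$. We have $\pi_0(A_0(w))=1$. By Lemma 6, $\pi_i(A_i(w))\ge e^{-8H_i}/8$ for $1\le i\le j(w)$.

For $0\le i\le j(w)$, draw $z_i$ independently from $\pi_i$ conditioned on $A_i(w)$, and write $\mathbb E_z$ for expectation over these draws. As functions of $\xi$,
$$
\ell(w)=\langle g(0),w\rangle+\sum_{i=1}^{j(w)}\mathbb E_z[a(w,z_i)-a(w,z_{i-1})]+R_w,\qquad R_w:=\mathbb E_z\,b(w,z_{j(w)}).\tag{4}
$$
We bound $P-P_n$ applied to each term, uniformly over $w\in\mathcal L$. The first term contributes at most $U_0:=\|(P-P_n)g(0)\|$, and $\mathbb EU_0\le n^{-1/2}$.

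**Step 3: the increments.** For fixed $z,z'$ define
$$
Z_i(z,z'):=\max\big\{|(P-P_n)[a(w,z')-a(w,z)]|\ :\ w\in\mathcal L,\ z\in A_{i-1}(w),\ z'\in A_i(w)\big\},
$$
with $\max\emptyset=0$. The function $a(w,z')-a(w,z)$ is affine in $w$, with slope of norm at most $2$. It also equals $b(w,z)-b(w,z')$. So it is bounded by $4$, and for the $w$ in the maximum its second moment is at most $4(\beta(w,z)+\beta(w,z'))\le480h_i$. Lemma 4 with $s=21H_i$ gives
$$
(\mathbb EZ_i(z,z')^s)^{1/s}\le C\big(\psi_n(h_i)+\sqrt{h_iH_i/n}+H_i/n\big).\tag{5}
$$

For $i\le j(w)$, the law of $(z_{i-1},z_i)$ has density at most $64e^{16H_i}\le e^s$ with respect to $\pi_{i-1}\otimes\pi_i$. By Jensen's inequality,
$$
\mathbb E_zZ_i(z_{i-1},z_i)\le U_i:=e\left(\int Z_i^s\,d(\pi_{i-1}\otimes\pi_i)\right)^{1/s}.
$$
The variable $U_i$ does not depend on $w$. By Jensen's inequality and Fubini's theorem, $\mathbb EU_i$ is at most $e$ times the right side of (5).

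**Step 4: the remainder.** Since $0\le R_w\le4$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $Pe^{-tR_w}\le\exp(-t(1-2t)PR_w)$ for $t>0$. Take $t=1/320$ and set
$$
U:=\max_{w\in\mathcal L}\big[(1-2t)PR_w-P_nR_w\big]_+.
$$
Then $\mathbb Ee^{tnU}\le1+|\mathcal L|$, so $\mathbb EU\le CH_J/n$. Also $PR_w\le40h_{j(w)}$. Together with (3), this gives
$$
(P-P_n)R_w\le U+\mathcal E(w)/2+h_J/4.
$$

**Step 5: conclusion.** By the optimality of $\hat w$ and the decomposition (4),
$$
\mathcal E(\hat w)\le\mathcal E(w_0)+(P_n-P)\ell(w_0)+\sum_{i=0}^JU_i+U+\frac{\mathcal E(\hat w)}2+\frac{h_J}4.
$$
The second term on the right has mean zero. Rearranging and taking expectations completes the proof. ∎

### B.3 Proof of the upper bound in Theorem 1

**Lemma 7.** *For every $h=2^{-i}$ with $i\ge1$, there is an $(h,H)$-proposal rule with $H=3(1+d_{\mathcal W}(h))/h^2$.*

*Proof.* Let $\lambda=(1+d_{\mathcal W}(h))/(2h^2)$ and $T=h^{-2}$, and take $Q_y$ from Lemma 1. Starting at $y_1=0$, run
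$$
z_t\sim Q_{y_t},\qquad y_{t+1}=z_t-h\,g(z_t;\xi_t),\qquad t=1,\dots,T.
$$
Let $\mu_{S'}$ be the law of a uniformly random iterate $z_t$. Define $\tilde\mu_{S'}$ in the same way, using $\tilde Q_y(dz)\propto e^{-\lambda\|z-w\|^2}Q_y(dz)$ in place of $Q_y$. By Lemma 1,
$$
\frac1\lambda\mathrm{KL}(\tilde Q_y\|Q_y)+\mathbb E_{\tilde Q_y}\|z-w\|^2=-\frac1\lambda\log\mathbb E_{Q_y}e^{-\lambda\|z-w\|^2}\le\|y-w\|^2.
$$

The remaining expectations refer to the guided run. There $z_t$ is independent of $\xi_t$, so
$$
\mathbb E\|y_{t+1}-w\|^2\le\mathbb E\|z_t-w\|^2-2h\,\mathbb E\langle\bar g(z_t),z_t-w\rangle+h^2.
$$
Put $\Gamma=\sum_t\mathbb E\,\mathrm{KL}(\tilde Q_{y_t}\|Q_{y_t})$ and $R=\frac1T\sum_t\mathbb E\langle\bar g(z_t),z_t-w\rangle$. Summing the last two displays over $t$ gives
$$
\Gamma/\lambda+2R/h\le\|w\|^2+h^2T\le2.
$$
Hence $R\le h$. Since $R\ge-2h$ by (1), we also get $\Gamma\le6\lambda=H$. By the chain rule and data processing, $\mathbb E_{S'}\mathrm{KL}(\tilde\mu_{S'}\|\mu_{S'})\le\Gamma$. ∎

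Now let $h=h_J$ and $d=d_{\mathcal W}(h)$. Apply Proposition 2 with $H_i=3(1+d)/h_i^2$ and $n=\lceil(1+d)/h^3\rceil$. By (2), the excess risk is at most
$$
C\left(h+Jh^{3/2}+\sqrt{\frac{1+d}{hn}}+\frac{1+d}{h^2n}\right)\le C'h.
$$
Taking the smallest $J\ge1$ with $C'h_J\le\epsilon$ proves the upper bound. ∎

### B.4 Proof of the lower bound in Theorem 1

Let $X\in\mathcal W$ be $\sigma^2$-sub-Gaussian with mean $\bar x$ and $\rho:=\operatorname{dist}(\bar x,\mathcal W)\ge3\epsilon$. If there is no such $X$, the bound is trivial. Set
$$
d=\rho^2/\sigma^2,\qquad N=\lfloor e^{d/32}\rfloor,\qquad K=\lceil64/\rho^2\rceil\le8/\epsilon^2.
$$

**Step 1: a spread configuration.** We claim that there are $x_1,\dots,x_N\in\mathcal W$ such that, for every unit vector $u$, fewer than $K$ indices satisfy $\langle u,x_i-\bar x\rangle\ge\rho/2$.

Let $Y_1,\dots,Y_K$ be independent copies of $X-\bar x$, so that $\|Y_j\|\le2$. Put $\Sigma_j=Y_1+\dots+Y_j$ and $T_j=(\|\Sigma_j\|^2+4(K-j))^{1/2}$. Then $T_j^2\le T_{j-1}^2+2\langle\Sigma_{j-1},Y_j\rangle$, and therefore
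$$
T_j\le T_{j-1}+\langle\Sigma_{j-1}/T_{j-1},Y_j\rangle.
$$
Given the past, the last term is centered and $\sigma^2$-sub-Gaussian. Since $T_0=2\sqrt K\le K\rho/4$ and $T_K=\|\Sigma_K\|$,
$$
\mathbb P(\|\Sigma_K\|\ge K\rho/2)\le e^{-Kd/32}.
$$
Now draw $x_1,\dots,x_N$ as independent copies of $X$. Because $\binom NKe^{-Kd/32}\le1/K!<1$, there is an outcome in which every $K$ of the vectors $x_i-\bar x$ have a sum of norm less than $K\rho/2$. This proves the claim.

**Step 2: the hard problems.** A data point is a set $V\subseteq[N]$, and
$$
\ell(w;V)=\operatorname{dist}\big(w,\operatorname{conv}(\{\bar x\}\cup\{x_j:j\in V\})\big).
$$
Under $D_0$, the set $V$ contains each index independently with probability $1/(4K)$. Let $D_i$ be $D_0$ conditioned on $i\in V$. Under $D_i$, the point $x_i$ has risk zero.

For $w\in\mathcal W$, let $u=(w-\bar x)/\|w-\bar x\|$ and $I(w)=\{j:\langle u,x_j-\bar x\rangle\ge\rho/2\}$. Then $|I(w)|<K$. If $V\cap I(w)=\emptyset$, then $\ell(w;V)\ge\rho/2$. So if $i\notin I(w)$, the risk of $w$ under $D_i$ is at least $\frac34\cdot\frac\rho2>\epsilon$.

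A successful learner must therefore have $i\in I(\hat w)$ with probability at least $3/4$ under each $D_i^n$. Since $D_i^n\le(4K)^nD_0^n$,
$$
\frac34\le\frac1N\sum_{i=1}^N\mathbb P_{D_i^n}(i\in I(\hat w))\le\frac{(4K)^nK}N.
$$
As $N\ge e^{d/32}/2$, we obtain $e^{d/32}\le(4K)^{n+1}\le(32/\epsilon^2)^{n+1}$. Taking logarithms and then the supremum over $X$ finishes the proof. ∎

### B.5 Proof of Theorem 2

*Part (a).* Let $\lambda=(1+d_{\mathcal W}(h))/(2h^2)$, $\eta=((1+2\lambda)T)^{-1/2}$ and $\alpha=2\lambda\eta$. Consider the auxiliary process
$$
y_1=0,\qquad z_t\sim Q_{y_t},\qquad y_{t+1}=z_t-\eta g_t,\qquad g_t\in\partial\ell_t(z_t).
$$
The law of $(z_1,\dots,z_t)$ is known before round $t$. The learner reweights this law by $\exp(-\alpha\sum_{s<t}\ell_s(z_s))$, draws $z_t$ from it, and plays a nearest point of $\mathcal W$. Its expected loss is at most $m_t+h$, where $m_t$ is the reweighted mean of $\ell_t(z_t)$.

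Let $\Psi_t=\mathbb E\exp(-\alpha\sum_{s\le t}\ell_s(z_s))$ under the auxiliary process. Each loss varies by at most $2$ on $B$, so Hoeffding's lemma gives $\log(\Psi_t/\Psi_{t-1})\le-\alpha m_t+\alpha^2/2$.

Fix $w\in\mathcal W$. By convexity, $\|y_{t+1}-w\|^2\le\|z_t-w\|^2-2\eta(\ell_t(z_t)-\ell_t(w))+\eta^2$. With Lemma 1, this shows that
$$
\exp\Big(-\lambda\|y_{t+1}-w\|^2-\alpha\sum_{s\le t}(\ell_s(z_s)-\ell_s(w))+\lambda\eta^2t\Big)
$$
is a submartingale with initial value at least $e^{-\lambda}$. Hence $\log\Psi_T\ge-\alpha\sum_t\ell_t(w)-\lambda(1+\eta^2T)$. Combining the two bounds,
$$
\sum_t(m_t-\ell_t(w))\le\frac1{2\eta}+\frac{(1+2\lambda)\eta T}2=\sqrt{(1+2\lambda)T}\le\frac{\sqrt{2(1+d_{\mathcal W}(h))T}}h.
$$

*Part (b), upper bound.* Take a dyadic $h\in(\epsilon/78,\epsilon/39]$. Run the rule of Lemma 7 on the deterministic loss $F$, independently $\lceil16e^{8H}\rceil$ times. Move each output to a nearest point of $\mathcal W$, query its value, and return the best. Each run uses $h^{-2}+1$ queries. By Lemma 6, the result has excess risk at most $39h$ with probability at least $1-e^{-4}$.

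*Part (b), lower bound.* Take $X,\bar x,\rho,d$ as in B.4, and let $B_0$ be the closed ball of radius $\rho/2$ about $\bar x$. Define
$$
F_0=\operatorname{dist}(\cdot,B_0),\qquad F_X=\operatorname{dist}(\cdot,\operatorname{conv}(B_0\cup\{X\})).
$$
Let the oracle return the subgradient $0$ wherever the function vanishes. The two oracles then agree on $B_0$.

For $y\notin B_0$, put $u=(y-\bar x)/\|y-\bar x\|$. If $\langle u,X-\bar x\rangle\le\rho/2$, then $y$ has the same projection onto both sets, so the oracles agree at $y$. For fixed $y$, this condition fails with probability at most $e^{-d/8}$.

Run a $q$-query algorithm on $F_0$, independently of $X$. With probability at least $1-(q+1)e^{-d/8}$, the oracles agree at all its queries and at its output $\hat w$. In that case the run on $F_X$ is identical and $F_X(\hat w)\ge\rho/2>\epsilon$, whereas $F_X(X)=0$. So success requires $(q+1)e^{-d/8}\ge3/4$. ∎

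### B.6 Proof of Proposition 1

Let $X\in\mathcal W$ be $\sigma^2$-sub-Gaussian, with mean $\bar x$ and $\rho=\operatorname{dist}(\bar x,\mathcal W)\ge h$.

*Part (a).* First, $\rho^2\le\mathbb E\|X-\bar x\|^2\le p\sigma^2$. For a union of $N$ convex sets, one of them contains $X$ with probability at least $1/N$. The conditional mean $x'$ on that event lies in $\mathcal W$. Jensen's inequality gives $N^{-1}e^{\langle\theta,x'-\bar x\rangle}\le e^{\sigma^2\|\theta\|^2/2}$. Choosing $\theta=(x'-\bar x)/\sigma^2$ yields $\rho^2\le2\sigma^2\log N$.

*Part (b).* Order the coordinates so that $\gamma_j=\mathbb P(X_j\ne0)$ is non-increasing. Then $\sum_j\gamma_j\le k$, and so $\gamma_j\le k/j$. The sub-Gaussian tail bound gives $1-\gamma_j\le\exp(-\bar x_j^2/(2\sigma^2))$. Hence
$$
\rho^2\le\sum_{j>k}\bar x_j^2\le2\sigma^2\sum_{j>k}\log\frac1{1-\gamma_j}.
$$
The terms with $k<j\le2k$ sum to at most $\log\binom{2k}k\le k\log4$. For $j>2k$ we have $\gamma_j\le1/2$, so the $j$-th term is at most $\gamma_j\log4$. Thus $\rho^2\le4k\sigma^2\log4\le6k\sigma^2$.

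*Part (c).* After orthogonal changes of basis, $\bar x$ is diagonal with entries $s_1\ge\dots\ge s_m\ge0$, and $\rho^2=\sum_{j\ge1}s_{r+j}^2$. Any fixed $j\times j$ submatrix of $X-\bar x$ has expected operator norm at most $C\sigma\sqrt j$. Indeed, by taking $1/4$-nets of the unit sphere, this norm is at most twice a maximum of $9^{2j}$ centered $\sigma^2$-sub-Gaussian variables.

The leading $(r+1)\times(r+1)$ submatrix of $X$ is singular, so Weyl's inequality gives $s_{r+1}\le C\sigma\sqrt r$. Let $X'$ be the principal submatrix of $X$ on the indices $r+1,\dots,r+j$. It has rank at most $r$ and Frobenius norm at most $1$, so
$$
js_{r+j}\le\mathbb E\operatorname{tr}X'\le\min\{r\,\mathbb E\|X'\|_{\rm op},\sqrt r\}\le\min\{r(s_{r+1}+C\sigma\sqrt j),\sqrt r\}.
$$
Therefore $s_{r+j}^2\le C\sigma^2r^2/\max\{j,r\}$ and $s_{r+j}^2\le r/j^2$. Use the first bound for $j\le\lceil2r/h^2\rceil$ and the second for larger $j$. This gives $\rho^2\le C\sigma^2r^2\log(e/h)+h^2/2$, and the claim follows from $h\le\rho$. ∎

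## Appendix C Proofs of the Results for Sparsity and Rank

### C.1 Proof of Theorem 3(a)

**Step 1: a proposal rule.** Let $h=2^{-i}$ and $T=h^{-2}$. Draw $A$ uniformly from the subsets of $\{1,\dots,k/h^4\}$ of size at most $k$. There are at most $(e/h^4)^k$ such subsets.

Set $\theta_1=0$. Call coordinate $j$ *awake* at time $t$ if $\max_{s\le t}|\theta_{s,j}|\ge h/\sqrt k$. Number the coordinates in the order in which they wake, breaking ties by index. Let $I_t$ be the set of awake coordinates whose number lies in $A$, and put
$$
z_t=\operatorname{proj}_B((\theta_t)_{I_t})\in\mathcal S_k,\qquad g_t=g(z_t;\xi_t),\qquad\theta_{t+1}=\theta_t-hg_t.
$$
Here $\theta_I$ is $\theta$ with the coordinates outside $I$ set to zero. Let $\mu_{S'}$ be the law of a uniformly random iterate.

For any vectors with $\|g_t\|\le1$, the vector with entries $h\sum_{t\le T}|g_{t,j}|$ has norm at most $hT=1/h$. So at most $k/h^4$ coordinates ever wake.

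The guided run takes $I_t$ to be the set of awake coordinates in $I=\operatorname{supp}(w)$. Fix $S'$, and let $A^*$ be the set of numbers that the coordinates of $I$ receive in this run. By induction on $t$, the guided run coincides with the run that uses $A=A^*$. Hence $\tilde\mu_{S'}\le(e/h^4)^k\mu_{S'}$, and the divergence is at most $k\log(e/h^4)\le4ki$.

In the guided run, let $z_t^\circ=\operatorname{proj}_B((\theta_t)_I)$. The coordinates of $I\setminus I_t$ are asleep, so $\|z_t-z_t^\circ\|\le h$. Lemma 3, applied to $z_t^\circ$ on the unit ball of $\mathbb R^I$, gives
$$
\frac1T\sum_t\langle g_t,z_t-w\rangle\le\frac{3h}2+h.
$$
Since $z_t$ is independent of $\xi_t$, we may replace $g_t$ by $\bar g(z_t)$ in expectation. We have built an $(h_i,4ki)$-proposal rule.

**Step 2: a bound on $\psi_n$.** Let $f_w=f_0+\langle\zeta,w\rangle$ with $\|\zeta\|\le2$. Fix a probability measure $\nu$ and $u\in(0,4]$. At most $16k/u^2$ coordinates satisfy $\int\zeta_j^2\,d\nu\ge u^2/(4k)$.

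Deleting all other coordinates from $w\in\mathcal S_k$ changes $f_w$ by at most $\|w\|_1u/(2\sqrt k)\le u/2$ in $L_2(\nu)$. This leaves at most $(16e/u^2)^k$ possible supports. The unit ball on each has a $u/4$-net of size at most $(1+8/u)^k$. So the covering number at radius $u$ is at most $(C/u)^{3k}$. Lemma 5 with $v=\min\{480h_i,16\}$ yields
$$
\psi_n(h_i)\le C\big(\sqrt{h_iki/n}+ki/n\big).
$$

**Step 3: conclusion.** Apply Proposition 2 with $H_i=4ki$, $h=h_J$ and $n=k/h^2$. Since $\sum_i\sqrt{i2^{-i}}<\infty$, the excess risk is at most $C(h+\sqrt{k/n}+kJ^2/n)\le C'h$. Choose $J$ as in B.3. ∎

### C.2 Proof of the upper bound in Theorem 4

Lemma 7 and Proposition 1(c) give an $(h_i,\,Cr^2i/h_i^2)$-proposal rule. We now give a second rule, with $H=Crmi$.

Let $h=h_i$. The $m\times r$ matrices with orthonormal columns have an $h/2$-net in operator norm of size at most $(1+4/h)^{rm}$. This yields an $h$-net of the rank-$r$ orthogonal projections on $\mathbb R^m$. Choose $\Pi$ uniformly from the latter net. Run the method of Lemma 3 with stochastic subgradients on the convex set $\{z\in B:\Pi z=z\}\subseteq\mathcal R_r$, and return a uniformly random iterate.

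The guided run uses a fixed $\Pi$ from the net with $\|\Pi w-w\|_F\le h$. Its divergence is at most $rm\log(1+4/h)$. Applying Lemma 3 with comparator $\Pi w$ gives $\mathbb E\langle\bar g(z),z-w\rangle\le3h/2+h$, as required.

Using the better rule at each level, we may take $H_i=CJ\min\{r^2/h_i^2,\,rm\}$. Now let $h=h_J$ and $\tau_h=r^2\min\{\sqrt{m/r},1/h\}$. For $i\le J$, the quantity $\min\{r^2/h_i,\,rmh_i\}$ is at most $\tau_h$. It is also the minimum of an increasing and a decreasing geometric sequence. Hence
$$
\sum_{i\le J}\sqrt{h_iH_i}\le C\sqrt{J\tau_h},\qquad\sum_{i\le J}H_i\le CJ\tau_h/h.
$$
With $n=\lceil J(\tau_h+J)/h^2\rceil$, Proposition 2 and (2) give excess risk at most $Ch$. Choose $J$ as in B.3. ∎

### C.3 Proofs of the lower bounds in Theorems 3 and 4

We treat both constraints together by viewing $k$-sparse vectors as diagonal matrices of rank at most $r=k$. Matrix norms and inner products below are Frobenius.

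Let $\Pi_1,\dots,\Pi_N$ be rank-$r$ orthogonal projections on $\mathbb R^{m_0}$, with $N\ge4$ and $\operatorname{tr}(\Pi_i\Pi_j)\le r/2$ for $i\ne j$. Put $x_i=\Pi_i/\sqrt r$, padded with zeros if necessary. Then $\|x_i\|=1$ and $0\le\langle x_i,x_j\rangle\le1/2$ for $i\neq j$. Define
$$
\gamma:=\frac1{13}\sqrt{r/m_0},\qquad\Delta(w):=\operatorname{dist}(w,\operatorname{conv}\{x_1,\dots,x_N\}).
$$

**Lemma 8.** *Every $w$ of rank at most $r$ satisfies $\Delta(w)\ge\gamma\min_i\|w-x_i\|$.*

*Proof.* Let $y=\sum_i\alpha_ix_i$ be the point of the convex hull nearest to $w$. As an $m_0\times m_0$ matrix, $y$ is positive semidefinite with trace $\sqrt r$. Let $s_1\ge s_2\ge\cdots$ be its eigenvalues, let $\Pi$ project onto its top $r$ eigenvectors, and put $x=\Pi/\sqrt r$. By the Eckart–Young theorem and the Cauchy–Schwarz inequality,
$$
\sqrt{m_0}\,\Delta(w)\ge\sum_{j>r}s_j=\sqrt r\,(1-\langle x,y\rangle)=\frac{\sqrt r}2\sum_i\alpha_i\|x-x_i\|^2.
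$$
The $x_i$ are at mutual distance at least $1$, so all but at most one have $\|x-x_i\|\ge1/2$. Thus the largest weight $\alpha_{i_*}$ satisfies $1-\alpha_{i_*}\le8\sqrt{m_0/r}\,\Delta(w)$. Finally,
$$
\|w-x_{i_*}\|\le\Delta(w)+\sqrt2\,(1-\alpha_{i_*})\le13\sqrt{m_0/r}\,\Delta(w).\qquad∎
$$

For $V\subseteq[N]$ define the convex $1$-Lipschitz loss
$$
\ell(w;V)=\tfrac12\Delta(w)+\tfrac12\max_{j\in V}\big(\langle x_j,w\rangle-\tfrac12\big)_+,\tag{6}
$$
with $\max\emptyset=0$. Note that $\ell(x_j;V)=\frac14\mathbf 1\{j\in V\}$.

**Lemma 9.** *Suppose $\mathcal W$ contains all the $x_i$ and consists of matrices of rank at most $r$. If $5\epsilon\le\gamma$, then $n_{\mathcal W}(\epsilon)\ge\gamma\log(N)/(200\epsilon^2)$.*

*Proof.* Under $D_0$, let $V$ contain each index independently with probability $\gamma$. Obtain $D_i$ by lowering the probability of index $i$ to $\gamma-5\epsilon$. Fix $i$, and write $\gamma_j\le\gamma$ for the inclusion probabilities under $D_i$.

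If $x_j$ is nearest to $w\in\mathcal W$ among $x_1,\dots,x_N$, then Lemma 8 gives
$$
F(w)\ge\frac12\Delta(w)+\frac{\gamma_j}2\Big(\frac12-\|w-x_j\|\Big)\ge\frac{\gamma_j}4.
$$
Since $F(x_i)=(\gamma-5\epsilon)/4$, excess risk at most $\epsilon$ forces $j=i$. So a successful learner identifies $i$ with probability at least $3/4$.

Let $i$ be uniform on $[N]$. Apply Lemma 2 to the event of correct identification, comparing with the law under which the sample comes from $D_0^n$ independently of $i$. This gives
$$
\frac14\log N\le\frac34\log N-\log2\le n\,\mathrm{KL}(D_1\|D_0)\le\frac{n(5\epsilon)^2}{\gamma(1-\gamma)}\le\frac{50n\epsilon^2}\gamma.\qquad∎
$$

**Proof of Theorem 3(b).** Let $m_0\ge64k$. Extend $64$ disjoint $k$-subsets of $[m_0]$ to a maximal family of $k$-subsets whose pairwise intersections have size at most $k/2$. A uniformly random $k$-subset meets a fixed one in more than $k/2$ elements with probability at most $2^k(k/m_0)^{k/2}$. By maximality, the family has size $N\ge(m_0/(4k))^{k/2}$.

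Take the corresponding coordinate projections with $m_0=64k$. Then $\gamma=1/104\ge5\epsilon$ and $N\ge4^k$, so Lemma 9 gives the result. ∎

**Proof of Theorem 3(c).** Use the same construction with $m_0=p$, the loss (6), and a uniformly random $V\subseteq[N]$. Since $N2^{-n}\ge2$, with probability at least $1-e^{-2}>3/4$ some index lies in none of the $n$ sampled sets.

On this event the minimum of $F_S$ over $\mathcal S_k$ is $0$, so every minimizer has $\Delta(w)=0$. By Lemma 8, every minimizer is one of the $x_j$, and so has risk $1/8$. The average of $64$ orthonormal $x_j$ has norm $1/8$, so $F(0)=\Delta(0)/2\le1/16$. ∎

**Proof of the lower bound in Theorem 4.** Let $m_0=\min\{m,\lfloor r/(65\epsilon)^2\rfloor\}$. Then $m_0\ge64r$ and $\gamma\ge5\epsilon$.

Fix a rank-$r$ projection $\Pi$ on $\mathbb R^{m_0}$, and let $O$ be uniform on $SO(m_0)$. The function $f(O)=\|\Pi O\Pi\|$ is $1$-Lipschitz. Moreover $f(O)^2=\operatorname{tr}(\Pi\,O\Pi O^\top)$ has mean $r^2/m_0\le r/64$. Concentration on $SO(m_0)$ [16, Theorem 5.17] states that $\mathbb P(f\ge\mathbb Ef+t)\le e^{-(m_0-2)t^2/24}$ for $1$-Lipschitz $f$. Hence $\mathbb P(f^2>r/2)\le e^{-crm_0}$.

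Extend $64$ mutually orthogonal rank-$r$ projections to a maximal family with $\operatorname{tr}(\Pi_i\Pi_j)\le r/2$ for $i\ne j$. By maximality, its size satisfies $N\ge e^{crm_0}$. Lemma 9 now gives
$$
n_{\mathcal R_r}(\epsilon)\ge\frac{c\,r^{3/2}\sqrt{m_0}}{\epsilon^2}\ge\frac{c'\tau}{\epsilon^2}.\qquad∎
$$
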